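# POSITIVELY INDEPENDENT NORMALS AND LIPSCHITZIAN BOUNDARIES IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

Key words: Tangent cones, limiting normals, epi-Lipschitzian sets, Lipschitz domains, distance functions, generalized gradients.

## 1. INTRODUCTION

Throughout, $C$ is a closed subset of $\mathbf R^n$, $n\ge2$, $x$ is a boundary point of $C$, and $B$ is the closed unit ball. A unit vector $z$ is a *normal* to $C$ at $a$ if $a$ is a nearest point of $C$ to $a+sz$ for some $s>0$. Write $\nu_C(x)$ for the compact set of all limits of normals at points $a_k\to x$. It generates the limiting normal cone of Mordukhovich [3], and Clarke's tangent cone is its polar ([2]; [4, Theorem 6.28]):
$$T_C(x)=\{y\mid \langle y,z\rangle\le0\text{ for all }z\in\nu_C(x)\}.$$

Rockafellar [1, Theorem 2] proved that $y\in\operatorname{int}T_C(x)$ exactly when there are $\varepsilon,\delta,\lambda>0$ with
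$$x'+ty'\in C\quad\text{for all }x'\in C\cap(x+\delta B),\ t\in[0,\lambda],\ y'\in y+\varepsilon B. \tag{1.1}$$
He deduced [1, Theorem 3] that $\operatorname{int}T_C(x)\ne\varnothing$ exactly when $C$ is *epi-Lipschitzian* at $x$, that is, when in suitable linear coordinates $C$ agrees near $x$ with the epigraph of a Lipschitzian function.

Call a set of unit vectors *pointed* if its convex hull omits $0$, and *$m$-pointed* if no convex combination of $m$ of its members (repetitions allowed) is $0$. Rockafellar's hypothesis says that $\nu_C(x)$ is pointed. By Carathéodory's theorem this is the same as being $(n+1)$-pointed.

This article lowers $n+1$ to $n$. The main result (Theorem 3) is that, if $\nu_C(x)$ is $n$-pointed, then $x$ has arbitrarily small neighborhoods $W$ such that *the complement of each component of $W\setminus C$ has property (1.1) at each of its boundary points*. Each component is also a bi-Lipschitzian image of a ball. After rescaling, the constants are the same for all components, of which there may be infinitely many.

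The new hypothesis is strictly weaker. In the plane it only forbids two opposite limiting normals. It holds at the vertex of a union of three alternate $60^\circ$ sectors, and at every point of the Sierpiński gasket off its outer triangle. In both examples $T_C(x)=\{0\}$, and both show that the components must be treated separately.

It follows that $C$ itself is epi-Lipschitzian at $x$ if and only if $\nu_C(x)$ is $n$-pointed and the complement of $C$ is locally connected at $x$ (Corollary 4). For a locally Lipschitzian function, at any point that is not a local maximizer, Clarke's criticality condition needs only $n$ limiting subgradients (Theorem 5). The hypothesis of Theorem 3 is best possible: every set of directions that is not $n$-pointed contains the limiting normals of a counterexample (Theorem 6). With $n-1$ in place of $n$, the boundary can even be a topological hypersurface of infinite area.

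Rockafellar's theorem has been developed in several other directions. Borwein and Strojwas [5] introduced compactly epi-Lipschitzian sets to deal with infinite dimensions. Cornet and Czarnecki [6] and Czarnecki and Thibault [7] represented epi-Lipschitzian sets by nondegenerate inequalities. Hofmann, Mitrea and Taylor [8] recognized Lipschitz domains from their measure-theoretic normals, and Jubin [9] gave microlocal criteria for Lipschitzian graphs. As far as I know, the criteria for a Lipschitzian boundary in this literature all ask, in some form, for one direction transversal to all nearby normals. Here that direction has to be found.

The closest precedent for the number $n$ is Fenchel's theorem [10], by which a connected compact $n$-pointed set is pointed. It does not apply here, since $\nu_C(x)$ can have arbitrarily many components even when the complement of $C$ is a convex cone. The proof uses instead the critical points of distance functions in the sense of Grove and Shiohama [11]. Theorem 1 is a mountain-pass argument in the spirit of the sub-index theory of Herzog and Wilhelm [12]. The decisive step (Theorem 2) applies it to moving intersections of translates of a domain.

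## 2. CRITICAL POINTS OF THE DISTANCE FUNCTION

In this section and the next, $\Sigma$ is a nonempty $n$-pointed set of unit vectors, not necessarily closed. Fix $\mu\in[0,1]$ such that every convex combination of $n$ members of $\Sigma$ has length at least $\mu$.

If $Z\subset\Sigma$ is finite, each boundary point of $\operatorname{co}Z$ lies in a supporting hyperplane, so it is a convex combination of $n$ members of $Z$. For arbitrary $Z\subset\Sigma$ this gives two facts:
$$\text{if $Z$ is not pointed, then }0\in\operatorname{int}\operatorname{co}Z; \tag{2.1}$$
$$\text{if $Z$ is pointed, some unit vector $v$ has }\langle z,v\rangle\ge\mu\text{ for all }z\in Z. \tag{2.2}$$
For finite $Z$, one obtains $v$ by normalizing the point of $\operatorname{co}Z$ nearest to $0$. The general case of (2.2) follows by compactness of the sphere. If $Z$ is compact and pointed, strict separation also gives a $v$ with $\min_Z\langle z,v\rangle>0$.

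For a bounded open set $U$, let $\rho_U(p)$ be the distance from $p$ to $\mathbf R^n\setminus U$. The normals to $\mathbf R^n\setminus U$ will be called *inner normals* of $U$. They are the members of the sets
$$Z_U(p)=\{z\mid |z|=1,\ p-\rho_U(p)z\notin U\},\qquad p\in U.$$
These sets are nonempty and compact, and they depend upper semicontinuously on $p$. One has
$$\rho_U(p+u)\le|\rho_U(p)z+u|\quad\text{for }z\in Z_U(p),\ u\in\mathbf R^n. \tag{2.3}$$
Applying this at $p$ and at $p+tv$ yields the familiar formula
$$\lim_{t\downarrow0}\frac{\rho_U(p+tv)-\rho_U(p)}{t}=\min_{z\in Z_U(p)}\langle z,v\rangle. \tag{2.4}$$
Since $\rho_U$ is Lipschitzian, the formula also gives its right derivative along a smooth curve with velocity $v$.

A standard consequence (cf. [2]) is the following invariance property. Let $q\notin U$, and suppose $\langle z,v\rangle\le0$ for every inner normal $z$ at a point of $q+2\lambda|v|B$. Then
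$$q+tv\notin U\quad\text{for }0\le t\le\lambda. \tag{2.5}$$
Indeed, $\rho_U(q+tv)$ vanishes at $t=0$, and by (2.4) its right derivative is nonpositive wherever the function is positive.

A *$\Sigma$-set* is a bounded open set whose inner normals all belong to $\Sigma$. A *$\Sigma$-cell* is a nonempty connected $\Sigma$-set. Translates and positive multiples of $\Sigma$-sets are $\Sigma$-sets. So are finite intersections, because $\rho_{U\cap V}=\min(\rho_U,\rho_V)$ and $Z_{U\cap V}(p)\subset Z_U(p)\cup Z_V(p)$. Each component $G$ of a $\Sigma$-set $U$ is a $\Sigma$-cell, because $\rho_G=\rho_U$ and $Z_G=Z_U$ on $G$. A point $p\in U$ is *critical* if $0\in\operatorname{co}Z_U(p)$.

**THEOREM 1.** A $\Sigma$-cell $U$ has exactly one critical point $c$. It is the only local maximizer of $\rho_U$ in $U$, and
$$\rho_U(p)+\mu|p-c|\le\rho_U(c)\quad\text{for all }p\in U. \tag{2.6}$$

*Proof.* Write $\rho=\rho_U$ and $Z=Z_U$. By (2.4), every local maximizer in $U$ is critical, so a critical point exists. Conversely, let $p$ be critical. By (2.1), $\operatorname{co}Z(p)\supset\beta B$ for some $\beta>0$. Then (2.3) gives
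$$\rho(p+u)^2\le\rho(p)^2-2\beta\rho(p)|u|+|u|^2,$$
so $p$ is a strict local maximizer.

Suppose $c\ne c'$ are both critical. Let $s>0$ be the supremum of $\min_E\rho$ over all compact connected sets $E\subset U$ containing $c$ and $c'$. A Hausdorff limit of compact connected sets is connected, so some $E$ attains this supremum. The compact set $E_0=\{p\in E\mid\rho(p)=s\}$ contains no critical point, since such a point would be isolated in $E$.

Upper semicontinuity of $Z$ and a partition of unity now give a bounded continuous vector field $X$ with $X(c)=X(c')=0$ and
$$\langle z,X(p)\rangle>0\quad\text{for }p\in E_0,\ z\in Z(p).$$
By compactness there is $\eta\in(0,s/2)$ such that this inequality persists whenever $\operatorname{dist}(p,E_0)\le\eta$, $|q-p|\le\eta$ and $z\in Z(q)$. For small $\varepsilon>0$, (2.4) then gives $\rho(p+\varepsilon X(p))>\rho(p)\ge s$ at all $p\in E$ within $\eta$ of $E_0$. On the rest of $E$, $\rho$ is bounded below by a number larger than $s$. Thus for small $\varepsilon$ the image of $E$ under $p\mapsto p+\varepsilon X(p)$ is a compact connected set through $c$ and $c'$ on which $\rho>s$. This contradicts the definition of $s$.

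Hence $c$ is unique and is the global maximizer, which proves (2.6) if $\mu=0$. Otherwise fix $p\in U$ and $0<\mu'<\mu$, and let $q$ maximize $\rho(q)-\mu'|q-p|$ over $\operatorname{cl}U$. Then $\rho(q)\ge\rho(p)>0$, so $q\in U$. If $q$ were not critical, (2.2) and (2.4) would give a direction in which $\rho$ increases at rate at least $\mu$, contrary to maximality. Therefore $q=c$ and $\rho(c)-\mu'|c-p|\ge\rho(p)$. Let $\mu'\uparrow\mu$. ∎

**COROLLARY 1.** Let $\Omega_t$ be $\Sigma$-sets, with $t$ ranging over an interval, such that $t\mapsto\rho_{\Omega_t}$ is continuous in the uniform norm. Let $p,q$ belong to every $\Omega_t$. If they lie in the same component of $\Omega_t$ for one $t$, they do so for all $t$.

*Proof.* A compact subset of $\Omega_t$ remains in $\Omega_{t'}$ for $t'$ near $t$. Applied to a path from $p$ to $q$, this shows that the set of parameters for which they share a component is open.

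Suppose instead that they lie in different components $G,G'$ of $\Omega_t$, with critical points $c,c'$. Choose closed balls $A\subset G$ and $A'\subset G'$ centered at $c$ and $c'$. Join $p$ to $c$ in $G$, and $q$ to $c'$ in $G'$. For $t'$ near $t$, the balls and paths lie in $\Omega_{t'}$, and $\rho_{\Omega_{t'}}$ is larger at the center of each ball than anywhere on its boundary. It therefore has a local maximizer in each ball. By Theorem 1 these maximizers lie in different components of $\Omega_{t'}$, and hence so do $p$ and $q$. The complementary set of parameters is thus open as well. ∎

Suppose $\Sigma$ is not pointed, as is the case whenever a $\Sigma$-cell exists. Choose $z_0,\dots,z_n\in\Sigma$ with $0$ in their convex hull. By (2.1), $0$ is interior to that hull, so
$$S=\{u\mid\langle z_i,u\rangle>-1,\ i=0,\dots,n\} \tag{2.7}$$
is an open simplex. It is a $\Sigma$-cell with critical point $0$, and $\rho_S(0)=1$. Thus $S\supset\operatorname{int}B$, and by (2.6)
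$$\operatorname{cl}S\subset\mu^{-1}B\quad\text{if }\mu>0. \tag{2.8}$$

**COROLLARY 2.** If $U$ is a $\Sigma$-cell, then $U\cap(b+rS)$ is connected or empty for all $b\in\mathbf R^n$ and $r>0$.

*Proof.* Apply Corollary 1 to $\Omega_t=U\cap(b+tS)$ for $t\ge r$. The required continuity follows from
$$\rho_{b+tS}(u)=\max\{0,\ t+\min_i\langle z_i,u-b\rangle\},$$
and $\Omega_t=U$ for large $t$. ∎

## 3. POINTEDNESS OF NEARBY NORMALS

Every $\Sigma$-cell has $n+1$ inner normals with $0$ in their convex hull. The next theorem shows that they cannot occur close together. It is stated for nested families because that form is needed twice below.

**THEOREM 2.** Let $\mathcal U$ be a family of $\Sigma$-cells, totally ordered by inclusion, all containing the same compact simplex $c+r\operatorname{cl}S$, where $r>0$. Then for each $b\in\mathbf R^n$, the inner normals of all members of $\mathcal U$ at points of $Q=b+rS$ together form a pointed set.

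*Proof.* Otherwise $0\in\operatorname{co}\{\zeta_0,\dots,\zeta_n\}$, where $\zeta_i$ is an inner normal of some $U_i\in\mathcal U$ at a point $a_i\in Q$. Let $V$ be the smallest of the $U_i$, and let $\sigma>0$ be the minimum of $\rho_V$ on $c+r\operatorname{cl}S$. Take $s\in(0,\sigma)$ so small that
$$p_i=a_i+s\zeta_i\in Q\quad\text{and}\quad\rho_{U_i}(p_i)=s\qquad(i=0,\dots,n). \tag{3.1}$$
One of the $p_i$ belongs to $V\cap Q$; call it $p$. By Corollary 2 there are paths $p_i(t)$ in $U_i\cap Q$ with $p_i(0)=p_i$ and $p_i(1)=p$. Consider the $\Sigma$-sets
$$\Omega_t=\bigcap_{i=0}^n\,(U_i-p_i(t)),\qquad \rho_{\Omega_t}(u)=\min_i\rho_{U_i}(u+p_i(t)). \tag{3.2}$$
Their distance functions vary continuously in the uniform norm.

Each $\Omega_t$ contains $0$. It also contains $e=c-b$: indeed $e+p_i(t)\in c+rS$, so that
$$\rho_{\Omega_t}(e)\ge\sigma. \tag{3.3}$$
Since $\Omega_1=V-p$ is connected, Corollary 1 puts $0$ and $e$ in the same component $G$ of $\Omega_0$.

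By (3.1), $\rho_{\Omega_0}(0)=s$ and $-s\zeta_i=a_i-p_i\notin\Omega_0$. Thus every $\zeta_i$ belongs to $Z_G(0)$, and $0$ is the critical point of $G$. Theorem 1 gives $\rho_G(e)\le s<\sigma$, contradicting (3.3). ∎

The proof takes no limits of normals. It therefore gives a one-directional form of (1.1) without any uniformity assumption.

**COROLLARY 3.** Let $U$ be a nonempty bounded connected open set whose inner normals form an $n$-pointed set. There is $\delta>0$ such that each $b\in\partial U$ has a unit vector $y$ with
$$x'+ty\notin U\quad\text{for all }x'\in(b+\delta B)\setminus U,\ t\in[0,\delta].$$

*Proof.* Let $\Sigma$ be the set of inner normals, and take $\mu=0$. Choose $c$ and $r$ with $c+r\operatorname{cl}S\subset U$. Theorem 2 and (2.2) give a unit vector $y$ with $\langle z,y\rangle\le0$ for all inner normals at points of $b+rS$. Apply (2.5) with $\lambda=\delta=r/4$. ∎

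## 4. LIPSCHITZIAN STRUCTURE OF THE COMPLEMENT

The *inradius* of a bounded open set $U$ is $\max\rho_U$. A homeomorphism is *$L$-bi-Lipschitzian* if both it and its inverse have Lipschitz constant at most $L$.

**THEOREM 3.** Suppose $\nu_C(x)$ is $n$-pointed. Then there are constants $\mu>0$ and $L$, and arbitrarily small open simplices $W$ containing $x$, such that every component $U$ of $W\setminus C$ has the following properties, where $h$ is the inradius of $U$.

(a) $U$ lies in a ball of radius $h/\mu$.

(b) For every $b\in\partial U$ there is a unit vector $y$ such that, with $\delta=\mu h/6$,
$$x'+ty'\notin U\quad\text{for all }x'\in(b+\delta B)\setminus U,\ t\in[0,\delta],\ y'\in y+\mu B. \tag{4.1}$$
In particular, $\mathbf R^n\setminus U$ is epi-Lipschitzian at $b$.

(c) Some $L$-bi-Lipschitzian homeomorphism of $\mathbf R^n$ carries an open ball of radius $h$ onto $U$.

**THEOREM 4.** Let $U$ be a nonempty bounded connected open set, and suppose that every convex combination of $n$ inner normals of $U$ has length at least $\mu>0$. Then (a), (b) and (c) hold with this $\mu$, and with $L$ depending only on $n$ and $\mu$.

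Theorem 3 will be obtained by applying Theorem 4 inside a suitably chosen simplex.

*Proof of Theorem 4.* Let $\Sigma$ be the set of inner normals of $U$, let $c$ be the critical point of $U$, and take $S$ as in (2.7). Assertion (a) is contained in (2.6).

For (b), choose $r$ with $5\delta<r<\mu h$. By (2.8), $c+r\operatorname{cl}S\subset U$. Theorem 2 and (2.2) provide a unit vector $y$ with $\langle z,y\rangle\le-\mu$ for every inner normal $z$ at a point of $b+5\delta B$. Each $y'\in y+\mu B$ then satisfies $\langle z,y'\rangle\le0$ for these normals, and $|y'|\le2$. Hence (2.5) gives (4.1). This is (1.1) for $\mathbf R^n\setminus U$, which is therefore epi-Lipschitzian at $b$ by [1, Theorems 2 and 3].

For (c), a simplex will be carried onto $U$ along the flow of a transversal field. Transversal fields are a standard tool for Lipschitz domains (cf. [8]). Theorem 2 supplies one that is transversal to a whole family of boundaries.

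*Construction of the field.* Normalize so that $c=0$ and $h=1$. Put
$$V=\tfrac\mu2S,\qquad r=\tfrac\mu4,\qquad U_t=U\cap tS\quad(t\ge\mu/2).$$
By Corollary 2 and (2.8), the $U_t$ are nested $\Sigma$-cells containing $r\operatorname{cl}S$. The first is $V$, and $U_t=U$ for large $t$. By Theorem 2 and (2.2), each $b\in\mathbf R^n$ has a unit vector $y_b$ such that $\langle z,y_b\rangle\le-\mu$ for all inner normals of all the $U_t$ at points less than $r$ from $b$.

Combine the $y_b$, for $b$ in a sufficiently fine lattice, by a smooth lattice-periodic partition of unity supported in the balls $b+(r/3)B$. The result is a smooth field $X$ with $|X|\le1$ and with Lipschitz constant at most $\Lambda=\Lambda(n,\mu)$, such that
$$\langle z,X(p)\rangle\le-\mu\quad\text{if $z$ is an inner normal of some $U_t$ at a point of }p+\tfrac r2B. \tag{4.2}$$
Its flow $\Phi_s$ has Lipschitz constant at most $e^{\Lambda|s|}$.

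*Exit times.* Let $G$ be $U$ or $V$. By (2.4) and (4.2), $\rho_G$ decreases along the flow at rate at least $\mu$ wherever $0<\rho_G\le r/2$. Thus no orbit enters $G$ from outside, and there is $\tau_G(p)\in[-\infty,\infty]$ such that
$$\Phi_s(p)\in G\iff s<\tau_G(p).$$

Let $g(u)=\max_i\langle-z_i,u\rangle$ be the gauge of $S$. By (2.8), $\mu|u|\le g(u)\le|u|$. Suppose $p\in U\setminus V$ and $t=g(p)=\langle-z_i,p\rangle$. Then $z_i$ is an inner normal of $U_t$ at points of the $i$th facet of $tS$ arbitrarily near $p$. By (4.2), $g$ therefore increases along the flow at rate at least $\mu$ on $U\setminus V$. Since $g\le1/\mu$ on $U$, it follows that
$$\tau_V\le\tau_U\le\tau_V+T,\qquad T=\mu^{-2}. \tag{4.3}$$

Put $M=T+2$, and let $\bar\tau_G$ be $\tau_G$ truncated to $[-M,M]$. Suppose $e^{\Lambda M}|p-p'|\le r/2$, and put $s=\bar\tau_G(p)$. If $s<M$, then $\Phi_s(p)\notin G$, so $\rho_G(\Phi_s(p'))\le e^{\Lambda M}|p-p'|$. The rate of decrease of $\rho_G$ gives
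$$\bar\tau_G(p')\le\bar\tau_G(p)+\mu^{-1}e^{\Lambda M}|p-p'|.$$
This is trivially true if $s=M$. By symmetry and subdivision of segments, $\bar\tau_G$ is Lipschitzian on $\mathbf R^n$ with constant $\mu^{-1}e^{\Lambda M}$.

*The homeomorphism.* For $0\le\beta-\alpha\le T$, let $\ell_{\alpha\beta}$ be the increasing homeomorphism of $\mathbf R$ that is the identity outside $[\alpha-1,\beta+1]$, sends $\alpha$ to $\beta$, and is affine on $[\alpha-1,\alpha]$ and on $[\alpha,\beta+1]$. The numbers $\ell_{\alpha\beta}(0)$ and $\ell_{\alpha\beta}^{-1}(0)$ are bounded by $T$ in absolute value and are Lipschitzian in $(\alpha,\beta)$, with a constant depending only on $T$. Both vanish unless $\alpha<1$ and $\beta>-1$.

Define
$$F(p)=\Phi_{\ell_{\alpha\beta}(0)}(p),\qquad \alpha=\tau_V(p),\quad\beta=\tau_U(p),$$
when the exit times are finite, and $F(p)=p$ otherwise. Since $\tau_G(\Phi_s(p))=\tau_G(p)-s$, in the finite case one has $F(\Phi_s(p))=\Phi_{\ell_{\alpha\beta}(s)}(p)$. Hence $F$ is a bijection, $F(V)=U$, and $F^{-1}$ is given by the same formula with $\ell_{\alpha\beta}^{-1}$.

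By (4.3) and the vanishing property, neither map changes if the exit times are replaced by their truncations. So $F$ and $F^{-1}$ are Lipschitzian, with constants depending only on $n$ and $\mu$. Finally, the radial map $u\mapsto\mu|u|u/(2g(u))$ carries $\operatorname{int}B$ onto $V$ and is bi-Lipschitzian with a constant depending only on $\mu$. Composing it with $F$ proves (c). ∎

*Proof of Theorem 3.* First choose a compact set $\Sigma_0\supset\nu_C(x)$ of unit vectors that is $n$-pointed but not pointed. If $\nu_C(x)$ is not pointed, it serves as $\Sigma_0$.

Otherwise $\nu_C(x)$ lies in a cap $A=\{z\mid |z|=1,\ \langle z,v\rangle\ge\beta\}$ with $|v|=1$ and $0<\beta<1$. Choose a basis of unit vectors in which every member of $A$ has all coordinates negative. One may normalize the vectors $w_i-v$, where the $w_i$ are the vertices of a large regular simplex in $v^\perp$ centered at $0$. Let $\Sigma_0$ be the union of $A$ and this basis. It is not pointed. A vanishing convex combination must involve a member of $A$, and then all $n$ basis vectors, so $\Sigma_0$ is $n$-pointed.

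By compactness, there is $\mu>0$ such that all convex combinations of $n$ members of $\Sigma_0$ have length at least $2\mu$. Let $\Sigma$ consist of the unit vectors within $\mu$ of $\Sigma_0$. Convex combinations of $n$ members of $\Sigma$ have length at least $\mu$.

Form $S$ from $\Sigma_0$ as in (2.7), and put $W=x+rS$. For all small $r$, the definition of $\nu_C(x)$ implies that every normal to $C$ at a point of $\operatorname{cl}W$ belongs to $\Sigma$. An inner normal of $W\setminus C$ is either such a normal or an inner normal of $W$. Hence $W\setminus C$ is a $\Sigma$-set, and Theorem 4 applies to each of its components. ∎

*Remark.* A regular simplex satisfies the hypothesis of Theorem 4 with $\mu=1/n$. Its circumradius is $h/\mu$, and at a vertex the ball $y+\mu B$ in (4.1) cannot be replaced by a larger one. These two constants are therefore sharp.

Say that the complement of $C$ is *locally connected at $x$* if every neighborhood $W$ of $x$ contains a neighborhood $W'$ such that $W'\setminus C$ lies in one component of $W\setminus C$.

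**COROLLARY 4.** The following are equivalent:

(i) $C$ is epi-Lipschitzian at $x$;

(ii) $\operatorname{int}T_C(x)\ne\varnothing$;

(iii) $\nu_C(x)$ is $n$-pointed, and the complement of $C$ is locally connected at $x$.

*Proof.* The equivalence of (i) and (ii) is [1, Theorem 3]. They imply (iii), because $\nu_C(x)$ is then pointed and the region below a continuous graph is locally connected at points of the graph. Assume (iii), and take $W$ from Theorem 3. There is a component $U$ of $W\setminus C$ such that $C$ agrees with $\mathbf R^n\setminus U$ near $x$. Part (b), with $b=x$, gives (i). ∎

**COROLLARY 5.** Suppose that $\nu_C(x)$ is $n$-pointed and that some neighborhood of $x$ contains no entire component of $\mathbf R^n\setminus C$. Then near $x$ the set $C$ is the intersection of finitely many sets that are epi-Lipschitzian at $x$ and have pairwise disjoint complements. Its boundary near $x$ is a finite union of Lipschitzian hypersurfaces.

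*Proof.* Take $W$ from Theorem 3 inside that neighborhood, and choose $\eta>0$ with $x+2\eta B\subset W$. The closure of every component $U$ of $W\setminus C$ meets $\partial W$, since otherwise $U$ would be a component of $\mathbf R^n\setminus C$. If $U$ meets $x+\eta B$, its diameter is thus at least $\eta$, and by (a) its inradius is at least $\mu\eta/2$. Only finitely many such components fit in $W$. A smaller neighborhood of $x$ meets only those with $x\in\partial U$, and (b) applies to each of them. ∎

## 5. A CONSEQUENCE FOR GENERALIZED GRADIENTS

For a locally Lipschitzian $f:\mathbf R^n\to\mathbf R$, let $\partial f(a)$ be the set of limiting subgradients at $a$. The following facts are in [4, Chapters 8–10]. The set $\partial f(a)$ is nonempty and compact, depends upper semicontinuously on $a$, and contains $0$ if $a$ is a local minimizer. Its convex hull is Clarke's generalized gradient, whose support function is
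$$f^\circ(a;y)=\limsup_{q\to a,\ t\downarrow0}\frac{f(q+ty)-f(q)}{t}.$$
If $0\notin\partial f(a)$, every normal to $\{f\le f(a)\}$ at $a$ is a positive multiple of a member of $\partial f(a)$ [4, Proposition 10.3].

In this setting no connectedness has to be assumed.

**THEOREM 5.** Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitzian, and suppose $0\in\operatorname{co}\partial f(x)$. Then either $x$ is a local maximizer of $f$, or $0$ is a convex combination of $n$ members of $\partial f(x)$.

*Proof.* Suppose the second alternative fails. The normalized members of $\partial f(x)$ form a compact set $\Sigma_0$ that is $n$-pointed but not pointed. Choose $\Sigma$ and $S$ as in the proof of Theorem 3. Take $W=x+rS$ so small that all subgradients at points of $\operatorname{cl}W$ are positive multiples of members of $\Sigma$. Then each $\Omega_\alpha=W\cap\{f>\alpha\}$ is a $\Sigma$-set.

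Let $D_\alpha$ be the complement of $\Omega_\alpha$. Since $f$ is continuous and has no local minimizer in $W$,
$$\bigcap_{\beta>\alpha}D_\beta=D_\alpha=\operatorname{cl}\bigcup_{\beta<\alpha}D_\beta.$$
Thus $\rho_{\Omega_\alpha}$ is pointwise continuous in $\alpha$. These functions are $1$-Lipschitzian and vanish off $W$, so they also vary continuously in the uniform norm. For very negative $\alpha$ one has $\Omega_\alpha=W$. By Corollary 1, every nonempty $\Omega_\alpha$ is a $\Sigma$-cell.

Suppose $x$ does not maximize $f$ on $W$. Then $\Omega_{\alpha_0}\ne\varnothing$ for some $\alpha_0>f(x)$, and Theorem 2 applies to the family $\{\Omega_\alpha\mid\alpha\le\alpha_0\}$. With (2.2), it gives a unit vector $y$ such that $\langle z,y\rangle\le0$ for all their inner normals at points in a fixed neighborhood of $x$. Applying (2.5) to $\Omega_{f(q)}$ yields $f(q+ty)\le f(q)$ for all $(q,t)$ near $(x,0)$ with $t>0$. Hence $f^\circ(x;y)\le0$, so $\langle z,y\rangle\le0$ on $\Sigma_0$. This contradicts (2.1). ∎

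The first alternative is needed, as the function $f(u)=\min_i\langle z_i,u\rangle$ formed from the vectors in (2.7) shows at $x=0$.

## 6. SHARPNESS OF THE CONDITION ON THE NORMALS

**THEOREM 6.** Let $\Sigma$ be any set of unit vectors that is not $n$-pointed. There is a closed set $C$ with $0\in\partial C$ and $\nu_C(0)\subset\Sigma$, whose complement is locally connected at $0$, but which is not epi-Lipschitzian at $0$. Consequently, the inclusion $\nu_C(x)\subset\Sigma$ guarantees the conclusion of Theorem 3 if and only if $\Sigma$ is $n$-pointed.

*Proof.* Choose $z_1,\dots,z_m\in\Sigma$, with $m\le n$, having a vanishing combination with positive coefficients. They span a proper subspace, so some unit vector $v$ is orthogonal to all of them. The function $g(u)=\max_i\langle-z_i,u\rangle$ is nonnegative and vanishes only on the orthogonal complement of their span. Writing $s_+=\max(s,0)$, put
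$$U=\{u\mid g(u)<\langle v,u\rangle_+^2\},\qquad C=\mathbf R^n\setminus U=\bigcup_i\{u\mid\langle z_i,u\rangle+\langle v,u\rangle_+^2\le0\}.$$

A normal to $C$ at $a$ is a normal to one of the sets in this union, so it is a positive multiple of some $z_i+2\langle v,a\rangle_+v$. Thus $\nu_C(0)\subset\{z_1,\dots,z_m\}$.

Each $u\in U$ is joined to $\langle v,u\rangle v$ by a segment in $U\cap|u|B$, and $tv\in U$ for all $t>0$. Hence $0\in\partial C$, and the complement is locally connected there.

If $C$ were epi-Lipschitzian at $0$, then $U$ would contain a truncated open cone with vertex $0$. But if $tu\in U$ for all small $t>0$, then $g(u)=0$, and this confines $u$ to a proper subspace. The last assertion now follows from Theorem 3 and the proof of Corollary 4. ∎

The failure can be much worse than a cusp.

*Counterexample.* There is a homeomorphism of $\mathbf R^n$, fixing $0$ and smooth elsewhere, that carries $\{u\mid u_1\le0\}$ onto a set $C$ for which $\nu_C(0)$ is $(n-1)$-pointed, although $\partial C$ has infinite $(n-1)$-dimensional area in every neighborhood of $0$. The construction uses corrugations, as in convex integration [13].

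Index the standard basis modulo $n$, and let $\Sigma_0$ consist of the unit vectors of the form
$$\alpha(e_i-3e_{i+1})+\beta e_{i+1},\qquad\alpha,\beta\ge0.$$
Each has a positive coordinate and at most one negative coordinate. If its coordinate $i+1$ is negative, its coordinate $i$ is positive. In a vanishing positive combination, a term positive in place $i+1$ thus forces a term negative in place $i+1$ and positive in place $i$. Going around the cycle produces $n$ distinct terms. Therefore $\Sigma_0$ is $(n-1)$-pointed, and so is some compact neighborhood $\Sigma$ of $\Sigma_0$ in the sphere.

Consider a smoothly bounded closed set, and a bounded, relatively open, flat piece $A$ of its boundary with outer normal $e_1$. Translate so that $A\subset\{u_1=0\}$. Let $\chi:A\to[0,1]$ be smooth with compact support. Let $\psi$ be smooth and $1$-periodic, with $-4\le\psi'\le12$ and with $\psi'=-4$ on an interval of length $2/3$. Replace $A$ by the surface
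$$\{u+k^{-1}\chi(u)\psi(ku_2)\,v\mid u\in A\},\qquad v=e_1+\tfrac14e_2.$$
For large $k$, this replacement is effected by a diffeomorphism of $\mathbf R^n$ that moves points parallel to $v$ and is supported in any prescribed neighborhood of the support of $\chi$.

The new outer normals are positive multiples of
$$(1+\sigma/4)e_1-\sigma e_2+O(1/k),\qquad\sigma=\chi(u)\psi'(ku_2)\in[-4,12].$$
The main term lies on the segment from $4e_2$ to $4(e_1-3e_2)$, so these normals belong to $\Sigma$ for large $k$. On open sets where $\chi=1$ and $\psi'=-4$, the new surface is flat with outer normal exactly $e_2$, and area is multiplied by $4$. Since $4\cdot\frac23>2$, one can choose $\chi$ and $k$ so as to obtain finitely many flat pieces with normal $e_2$ and total area more than twice that of $A$.

Repeat the operation on these pieces with the indices shifted, and continue. After finitely many steps, a diffeomorphism supported in any given ball centered on $\{u_1=0\}$ gives the half-space a boundary of area at least $1$ in that ball, with all normals in $\Sigma$.

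Do this in each of the disjoint balls $2^{-j}e_2+4^{-j-1}B$, $j\ge1$. The diffeomorphisms combine into the required homeomorphism, and $\partial C$ has infinite area near $0$. All normals at points other than $0$ lie in $\Sigma$. A normal at $0$ can only be $e_1$, because $tu\in C$ for small $t>0$ whenever $u_1<0$. Hence $\nu_C(0)\subset\Sigma$.
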